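# Fast Sub-Optimality Rates for Conditional Diffusion Models in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) can choose its queries with a conditional diffusion model (CDM) trained on $m$ points labeled by a Gaussian process (GP). Zheng, Wang, Ng and Zhou (2026) bound the sub-optimality of the learned distribution by a GP error of order $(\log n)^{d+1}/\sqrt n$ plus a diffusion error of order $t_0^{-2}\sqrt{Nd/m}$. Here $n$ is the number of evaluations, $N$ is a covering number of the score class, and $t_0$ is the early stopping time. For the same loss and sampler, we reduce the diffusion error to order $(\log N+\log(1/t_0))/m$. This is quadratically faster than the rate at which the conditional distribution can be learned in total variation. We also reduce the GP error to order $(\log n/\log\log n)^{d/2}/\sqrt n$. We then extend the guarantee to the largest pseudo-label, on which the algorithm conditions, and to adaptively collected evaluations, where the average GP error over $B$ rounds is of order $\sqrt{\gamma_{n+B}/B}$ with $\gamma$ the information gain. Lower bounds show that the diffusion rate and the sequential GP rate are tight for this pipeline.

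## 1 Introduction

Many design problems in science and engineering ask for a solution of
$$\max_{\mathbf x\in\mathcal X}f(\mathbf x),$$
where $\mathcal X\subset\mathbb R^d$ is compact and $f$ is accessible only through a few noisy evaluations. BO fits a GP to these evaluations and uses it to decide where to evaluate next.

A recent line of work treats this decision as conditional generation: a diffusion model is given a target value $a$ and asked for inputs that attain it [1–4]. Diffusion-based Mode Seeking (DMS), due to Zheng et al. [5], trains the model on inputs labeled by a GP upper confidence bound and conditions on the largest label. Their Theorem 1 bounds the gap between $a$ and the mean objective value of the generated inputs by
$$\widetilde{\mathcal O}\Big(\frac{\sigma(\log n)^{d+1}+\rho(\log n)^{(d+1)/2}}{\sqrt n}\Big)+\mathcal O\Big(\frac{L_f\operatorname{diam}(\mathcal X)}{\eta\,t_0^2}\sqrt{\frac{N d\log(1/\delta)}{m}}\Big).\tag{1}$$

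This bound leaves three difficulties. (1) The covering number $N$ is exponential in the network size, and the bound diverges polynomially as $t_0\to0$. (2) In the proof, $\eta$ is a failure probability over a randomly drawn label, so the largest label is not covered. (3) The GP term uses a bound on the average posterior variance under a reference distribution, which can fail for adaptively chosen evaluations.

We address all three. Our starting point is that pseudo-labels are exact values of the surrogate, so each conditional distribution lives on a level set. A model that misplaces mass within that set still meets the target. Only mass that leaves the set is harmful, and it is controlled by the *squared* Hellinger distance.

The closest earlier results measure error in distribution. The sub-optimality criterion and its decomposition come from Yuan et al. [2] and Li et al. [3]. They, and Fu et al. [6], control the diffusion error through total variation, and Hu et al. [7] bound total variation for GP-guided sampling. This route cannot give a rate better than $m^{-1/2}$ in general. Gupta et al. [8] obtained polylogarithmic dependence on the early stopping time, also in total variation, using an outlier-robust score error. The idea that diffusion models learn a support sooner than a density appears in [9–11] under manifold hypotheses, which we do not need. Our use of the Hellinger distance follows the analysis of likelihood estimators in [12] and of behavior cloning in [13].

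Our contributions are the following.

1). We prove a sub-optimality bound with diffusion error $\mathcal O((\log N+\log(1/t_0))/(\eta m))$ and a smaller GP error than (1). It holds for most labels. For networks that are Lipschitz in the label, it also holds at every label with mass $\eta$ nearby, including the largest.

2). We prove a sequential bound with no coverage assumption. It applies to the generated distributions and to the points that DMS evaluates.

3). We give matching lower bounds for the rate $\log N/(\eta m)$ and for the sequential GP rate.

Section 2 reviews GPs and CDMs, and Section 3 describes the procedure. Section 4 states the results and Section 5 concludes. The paper is theoretical, and the proofs are in the appendices.

## 2 Background

### 2.1 Bayesian Optimization

Throughout, $\mathcal X$ is compact and convex, has nonempty interior, and lies in the ball of radius $R$ about the origin. We observe $\mathcal D_n=\{(\mathbf x_i,y_i)\}_{i\le n}$, where $y_i=f(\mathbf x_i)+\epsilon_i$. The noise $\epsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf x_i$ and of the past, and $\sigma>0$.

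Fix a kernel with $k(\mathbf x,\mathbf x)\le1$. We write $\mathcal H_k$ for its reproducing kernel Hilbert space, $\Phi$ for its feature map, and $\mu_n,\sigma_n^2$ for the GP posterior mean and variance. The maximum information gain is $\gamma_n=\max\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_n)$, where $\mathbf K_n$ ranges over Gram matrices of $n$ points. The squared exponential (SE) kernel is $\exp(-\|\mathbf x-\mathbf x'\|^2/2l^2)$. For it, $\gamma_n=\mathcal O((\log n)^{d+1}/(\log\log n)^d)$ [14].

### 2.2 Conditional Diffusion Models

We use the variance-preserving SDE with a continuous schedule $\beta(t)\in[\beta_{\min},\beta_{\max}]$, where $\beta_{\min}>0$. Put
$$\chi=\beta_{\max}/\beta_{\min},\qquad \alpha(t)=e^{-\frac12\int_0^t\beta},\qquad h=1-\alpha^2,\qquad \tau=\alpha^2/h .$$
The transition kernel $p_t(\cdot\mid\mathbf x_0)$ is $\mathcal N(\alpha(t)\mathbf x_0,h(t)\mathbf I)$. We write $\tau_0=\tau(t_0)$ and $\tau_T=\tau(T)$, and assume $\alpha(T)^2\le1/2$.

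As in [5], a score predictor has the form
$$\mathbf s(\mathbf x,t,y)=\frac{\alpha(t)\vartheta(\mathbf x,t,y)-\mathbf x}{h(t)},$$
and we call $\vartheta$ its denoiser. Given a trained predictor $\widehat{\mathbf s}$ and a label $a$, the sampler starts from $\mathcal N(0,\mathbf I)$ and runs
$$d\mathbf x=\beta(t)\big[\tfrac12\mathbf x+\widehat{\mathbf s}(\mathbf x,t,a)\big]dt'+\sqrt{\beta(t)}\,d\mathbf w_{t'},\qquad t=T-t',\tag{2}$$
until $t=t_0$. We project the output onto $\mathcal X$ and denote its law by $\widehat P_a$.

## 3 Methodology

We analyze the procedure of [5] and do not modify its training.

### 3.1 Training

The surrogate is $\widehat f=\mu_n+\rho\sigma_n$ with $\rho\ge0$. Given $\mathcal D_n$, pseudo-inputs $\mathbf x'_1,\dots,\mathbf x'_m$ are drawn independently from a law $Q$ on $\mathcal X$ and labeled by $\widehat y_i=\widehat f(\mathbf x_i')$. The law $Q$ may depend on $\mathcal D_n$. In DMS it is the image of the initialization under a few L-BFGS steps on $\widehat f$. Labels are exact, as in Algorithm 1 of [5]. Part of the analysis there adds artificial label noise, which we do not need.

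The loss is the denoising score matching loss of [5], multiplied by a constant:
$$\ell(\mathbf x_0;\mathbf s)=\beta_{\min}\int_{t_0}^T\mathbb E_{\mathbf x_t\mid\mathbf x_0}\big\|\mathbf s(\mathbf x_t,t,\widehat f(\mathbf x_0))-\nabla\log p_t(\mathbf x_t\mid\mathbf x_0)\big\|^2dt .$$
Training seeks $\widehat{\mathbf s}$ in a class $\mathcal S$ with small empirical loss $\widehat{\mathcal L}(\mathbf s)=\frac1m\sum_i\ell(\mathbf x_i';\mathbf s)$.

### 3.2 Choosing the Next Evaluation

DMS draws $S$ candidates from $\widehat P_a$ at $a=\widehat y^\star=\max_i\widehat y_i$. It evaluates their dominant mean-shift mode and refits the GP. We also consider the variant that evaluates a single draw.

## 4 Theoretical Analysis

**Notations.** Let $\lambda$ be the law of $\widehat f(\mathbf x_0)$ for $\mathbf x_0\sim Q$. Let $P_a$ be the conditional law of $\mathbf x_0$ given $\widehat f(\mathbf x_0)=a$, and let $\mathbf s^*$ be the true conditional score. The training gap is
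$$\varepsilon_{\rm tr}=\max\{0,\widehat{\mathcal L}(\widehat{\mathbf s})-\widehat{\mathcal L}(\mathbf s^*)\}.$$
It is zero in the setting of [5], where $\mathbf s^*\in\mathcal S$ and $\widehat{\mathbf s}$ minimizes $\widehat{\mathcal L}$.

Let $N$ be the size of a smallest $1/m$-net of $\mathcal S$ for the distance
$$\sup_{\mathbf x_0\in\mathcal X,\ t\in[t_0,T]}\mathbb E_{\mathbf x_t\mid \mathbf x_0}\|(\mathbf s-\mathbf s')(\mathbf x_t,t,\widehat f(\mathbf x_0))\|,$$
which is at most the uniform distance. For a function $g$ on $\mathcal X$, let $L_g$ be its Lipschitz constant and let $\omega_g=\max g-\min g\le L_g\operatorname{diam}(\mathcal X)$. Let $p$ be the least integer $p\ge2$ with $(R/l)^{2p}/p!\le\sigma^2/(n+1)^2$. Stirling's formula gives
$$p=\mathcal O(\log n/\log\log n).$$
We fix $m\ge3$ and $\delta\in(0,1/4)$. The letter $c$ denotes absolute constants, and $c_{d,l}$ depends only on $d$ and $l$.

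**Definition 1.** The sub-optimality [2, 5] and the absolute deviation at label $a$ are
$$\mathrm{SubOpt}(\widehat P_a;a)=a-\mathbb E_{\widehat P_a}f,\qquad \mathrm{Dev}_g(a)=\mathbb E_{\mathbf x\sim\widehat P_a}|a-g(\mathbf x)|.$$

Since $|\mathrm{SubOpt}(\widehat P_a;a)|\le\mathrm{Dev}_f(a)$, it suffices to bound the latter.

**Assumption 1.** $\|f\|_{\mathcal H_k}\le C$.

**Assumption 2.** The class $\mathcal S$ is fixed before the pseudo-inputs are drawn. Its denoisers are measurable and satisfy $\|\vartheta\|\le R$.

Clipping the network output enforces Assumption 2, and the proof in [5] also uses a uniform bound on the network. Novikov's condition then holds automatically. For the SE kernel, Assumption 1 gives $L_f\le C/l$.

We consider two designs.

- **(D1)** The evaluated inputs are i.i.d. from some $P_{\mathbf x}$, and $Q\le\kappa P_{\mathbf x}$. The GP bound in [5] takes $Q=P_{\mathbf x}$.
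- **(D2)** The evaluated inputs are i.i.d. uniform on $\mathcal X=[-1,1]^d$, $n\ge8p^{2d}\log(p^d/\delta)$, and $Q$ is arbitrary.

**Theorem 1.** *Let $k$ be the SE kernel, and suppose Assumptions 1 and 2 hold together with (D1) or (D2). Define*
$$\mathcal E_1=\begin{cases}\big(C+\rho+\sqrt{\log(1/\delta)}\big)\sqrt{\dfrac{\kappa(1+\sigma^2)\,p^d\log(1/\delta)}{\eta n}}&\text{under (D1)},\\[3mm] c_{d,l}\big(C+\rho+\sqrt{\log(p/\delta)}\big)\dfrac{\sigma p^d}{\sqrt n}&\text{under (D2)},\end{cases}$$
$$\mathcal E_2=\frac{\chi\,\omega_f}{\eta}\left(\varepsilon_{\rm tr}+\frac{\log(N/\delta)+R\log\big(1+\frac{4}{\beta_{\min}t_0}\big)}{m}\right),$$
$$\mathcal E_3=L_f\big(\sqrt{d\,h(t_0)}+R\,h(t_0)\big)+\omega_f(R^2+d)\,\alpha(T)^2 .$$
*With probability at least $1-4\delta$, the following hold for all $\widehat{\mathbf s}\in\mathcal S$ and all $\eta\in(0,1]$.*

*(a) For all labels $a$ outside a set of $\lambda$-measure at most $\eta$,*
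$$|\mathrm{SubOpt}(\widehat P_a;a)|\le\mathrm{Dev}_f(a)\le c\,(\mathcal E_1+\mathcal E_2+\mathcal E_3).$$

*(b) Suppose the trained denoiser is $\Lambda$-Lipschitz in the label, and let $0\le u\le u_*:=1/(3\Lambda\sqrt{\tau_0\log m})$. Then every $a$ with $\lambda([a-u,a+u])\ge\eta$ satisfies*
$$\mathrm{Dev}_f(a)\le c\,(\mathcal E_1+\mathcal E_2+\mathcal E_3)+2u .$$

*For finite $\mathcal S$, one may take $N=|\mathcal S|$ and delete the term containing $t_0$ from $\mathcal E_2$.*

**Remark 1 (diffusion error).** Part (a) is the counterpart of (1). It replaces $\sqrt{N/m}$ by $(\log N)/m$, and the factor $t_0^{-2}$ by an additive logarithm. The term $\mathcal E_3$ collects the early stopping and initialization errors, which also arise in the proof of (1) and are dropped there as negligible. With them restored, the diffusion part of (1) is at best of order $m^{-1/10}$, even for constant $N$. In Theorem 1, taking $\varepsilon_{\rm tr}=0$, $t_0=m^{-2}$ and $\alpha(T)^2\le1/m$ gives
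$$\mathcal E_2+\mathcal E_3=\mathcal O\big(\log(Nm/\delta)/(\eta m)\big).$$
No total variation bound can give this rate, because the weights on a two-point level set cannot be estimated to accuracy $o(m^{-1/2})$.

**Remark 2 (GP error).** Under (D1), the factor $(\log n)^{d+1}$ becomes $(\log n/\log\log n)^{d/2}$. The GP term of (1) hides a lower bound on the smoothed label mass near $a$, which plays the role of $\eta$ in $\mathcal E_1$. Under (D2), the factor is $(\log n/\log\log n)^d\sqrt{\log\log n}$. This is still smaller than in (1), involves neither $\eta$ nor $\kappa$, and allows the singular laws that projected L-BFGS can produce.

**Remark 3 (misspecification).** The true denoiser is bounded and analytic in $\mathbf x$, so a ReLU network represents it exactly only when it is constant in $\mathbf x$. Theorem 1 does not require $\mathbf s^*\in\mathcal S$. Suppose some member of $\mathcal S$ has population excess loss $\varepsilon_{\rm app}$, and training comes within $\varepsilon_{\rm opt}$ of the empirical minimum. Then $\varepsilon_{\rm tr}\le\varepsilon_{\rm opt}+\varepsilon_{\rm app}/\delta+8/m$ with probability at least $1-\delta$ (Lemma 4). These squared errors enter without a square root.

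**Remark 4 (the largest label).** Fix $u$ and let $\eta^\star=Q(\widehat f\ge\max\widehat f-u)$. With probability at least $1-e^{-m\eta^\star}$, the label $\widehat y^\star$ is within $u$ of $\max\widehat f$. If $u\le u_*$, part (b) then applies at $\widehat y^\star$ with $\eta=\eta^\star$.

Suppose the starts are uniform and the refinement never decreases $\widehat f$. Shrinking $\mathcal X$ toward a maximizer shows that $\eta^\star\ge\min\{1,u/(L_{\widehat f}\operatorname{diam}\mathcal X)\}^d$. If the refinement brings a constant fraction of the starts within $u$ of the maximum, then $\eta^\star$ is a constant. The bound thus quantifies the benefit of short-run L-BFGS.

We next run the procedure for rounds $j=n,\dots,n+B-1$, starting from an arbitrary design. In round $j$ the surrogate is $\widehat f_j$ and the largest pseudo-label is $a_j$. The law $Q$ and the class $\mathcal S$ may depend on the past. Choose $u_j\le u_*$ as in Theorem 1(b), and let $\eta_j$ be the label mass of $[a_j-u_j,a_j+u_j]$. Let $\mathcal G_j=\mathcal E_2+\mathcal E_3+u_j$, computed with $(\widehat f_j,\eta_j,\delta/B)$ in place of $(f,\eta,\delta)$.

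**Theorem 2.** *Let $k$ be any kernel with $k(\mathbf x,\mathbf x)\le 1$ and Lipschitz feature map, and suppose Assumptions 1 and 2 hold. Define*
$$\Psi=C^2+2\gamma_{n+B}+4\log\frac1\delta,\qquad \mathcal E_1^{\rm seq}=(1+\rho)\Big(\sigma\sqrt{\frac\Psi B}+\frac{\Psi\log(1/\delta)}B\Big).$$
*Each of the following holds with probability at least $1-3\delta$.*

*(a) If $\mathbf x_{j+1}$ is drawn from the distribution $\widehat P_{a_j}$ learned in round $j$, then*
$$\frac1B\sum_j\mathrm{Dev}_f(a_j)\le c\,\mathcal E_1^{\rm seq}+\frac cB\sum_j\mathcal G_j .$$

*(b) Suppose $\mathbf x_{j+1}\in\mathcal X$ is computed in any way from $S$ independent candidates drawn from $\widehat P_{a_j}$. Fix $q\in(0,1]$, and let $\mathrm{rad}_j$ be the radius of the smallest ball about $\mathbf x_{j+1}$ containing at least $qS$ candidates. Then*
$$\frac1B\sum_j|a_j-f(\mathbf x_{j+1})|\le c\,\mathcal E_1^{\rm seq}+\frac1B\sum_j\Big[L_{\widehat f_j}\mathrm{rad}_j+\frac cq\Big(\mathcal G_j+\frac{\omega_{\widehat f_j}\log(B/\delta)}S\Big)\Big].$$

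**Remark 5.** Multiplying a confidence width by the sum of posterior standard deviations, as in [15, 16], gives a GP error of order $\gamma_{n+B}/\sqrt B$. For constant $\rho$, as used in [5], Theorem 2 gives order $\sqrt{\gamma_{n+B}/B}$. Part (b) covers DMS itself: if the dominant mean-shift window holds a fraction $q$ of the candidates, then $\mathrm{rad}_j$ is at most the bandwidth. By Lemma 3, $L_{\widehat f_j}$ and $\omega_{\widehat f_j}$ are $\mathcal O(\sqrt\Psi+\rho)$.

**Theorem 3.** *(a) Let $d\ge2$, let $\beta$ be constant, and let $\widehat f$ be continuous and non-constant. Fix integers $1\le b\le r$. For all small enough $t_0$ and large enough $T$, there is a class $\mathcal S$ of $2^b$ predictors, satisfying Assumption 2 and Lipschitz in the label, with the following property. For every $m>r$ there is a law $Q$ with $\mathbf s^*\in\mathcal S$ such that, with probability at least $1/4$, the label $\widehat y^\star$ has mass $\eta=r/m$ and the minimizer of $\widehat{\mathcal L}$ satisfies*
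$$\mathrm{SubOpt}(\widehat P_{\widehat y^\star};\widehat y^\star)\ge\frac{\omega_{\widehat f}\,\log_2|\mathcal S|}{100\,\eta m}-\|f-\widehat f\|_\infty .$$

*(b) In Theorem 2(a), let $n=0$, $f=0$, $B\ge2$ and $\gamma_B>\max\{6,\log(1+B/\sigma^2)\}$. There are pseudo-input laws such that, with exact scores and all small enough $t_0$,*
$$\mathbb E\Big[\frac1B\sum_j\mathrm{SubOpt}(\widehat P_{a_j};a_j)\Big]\ge\frac{\rho\sigma}3\sqrt{\frac{\gamma_B}B}.$$

**Remark 6.** Part (a) matches $\mathcal E_2$ jointly in $N$, $\eta$ and $m$. With $b=r=1$ and an accurate surrogate, two predictors already give constant sub-optimality at $\widehat y^\star$ for arbitrarily large $m$. The dependence on the local label mass in Theorem 1(b) is therefore necessary. Part (b) matches the leading term of $\mathcal E_1^{\rm seq}$ when $\rho\ge1$. Its hypothesis holds for the SE kernel and large $B$, since repeated queries at three distinct points give $\gamma_B\ge\frac32\log B-\mathcal O(1)$.

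## 5 Conclusion

A CDM trained on exact pseudo-labels meets its target at rate $(\log N)/m$, faster than it can learn the conditional distribution. At the largest label, the effective sample size is the expected number of pseudo-labels nearby. Along an adaptive run, the average GP error is of order $\sqrt{\gamma_{n+B}/B}$ without any coverage assumption. Both rates are tight for this pipeline.

## Appendix A. Limitations

Like the analysis in [5], ours uses independent pseudo-inputs, fixed GP hyperparameters, exact expectations in the loss, and a continuous-time sampler without classifier-free guidance. We do not bound $\varepsilon_{\rm app}$ for a particular architecture, and we do not claim that $\mathcal E_1$ in Theorem 1 is sharp. Theorem 3 concerns this pipeline with worst-case classes and pseudo-input laws, not all algorithms, and its denoisers are not ReLU networks. Finally, sub-optimality is measured against the target label and is different from regret.

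## Appendix B. Sub-Optimality of the Generated Candidates

We work in the coordinates of stochastic localization [17]. Let $\mathbf x_0\sim Q$ and $\widehat y=\widehat f(\mathbf x_0)$. With $W$ an independent Brownian motion, put
$$Y_\tau=\tau\mathbf x_0+W_\tau .$$
Given $\mathbf x_0$, the vector $(h/\alpha)Y_{\tau(t)}$ has law $p_t(\cdot\mid\mathbf x_0)$. We write $\vartheta_\tau$ for a denoiser evaluated at this vector, at time $t$ and label $\widehat y$. All integrals in $\tau$ run over $[\tau_T,\tau_0]$. We use three facts.

**(F1)** Since $d\tau/dt=-\beta\alpha^2/h^2$, the loss equals
$$\ell(\mathbf x_0;\mathbf s)=\mathbb E\Big[\int w\,\|\vartheta_\tau-\mathbf x_0\|^2d\tau\ \Big|\ \mathbf x_0\Big],\qquad w=\beta_{\min}/\beta\in[1/\chi,1].$$

**(F2)** Given $\widehat y=a$ and the path up to $\tau$, the law of $\mathbf x_0$ is proportional to $e^{\mathbf x\cdot Y_\tau-\tau\|\mathbf x\|^2/2}P_a(d\mathbf x)$. Its mean is the true denoiser $\vartheta^*_\tau$. By the innovation theorem [18], $d\bar W=dY-\vartheta^*_\tau d\tau$ defines a Brownian motion in the filtration generated by $\widehat y$ and $Y$.

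**(F3)** The substitution $Y=(\alpha/h)\mathbf x$ turns (2) into $dY=\widehat\vartheta\,d\tau+d\widetilde W$, with $\widetilde W$ a Brownian motion. The terms linear in $\mathbf x$ cancel because $\frac{1+\alpha^2}{2h}+\frac12-\frac1h=0$. The drift is bounded, so Girsanov's theorem applies and the weak solution is unique in law.

For $\mathbf s\in\mathcal S$, define
$$\Delta_\tau=\vartheta_\tau-\vartheta_\tau^*,\qquad J=\int\|\Delta_\tau\|^2d\tau,\qquad \Gamma_a(\mathbf s)=\mathbb E[\min(J,1)\mid\widehat y=a],\qquad\Gamma(\mathbf s)=\mathbb E\min(J,1).$$
Truncating $J$ is what removes the polynomial dependence on $t_0$. Write $\mathcal E_3(g)$ for $\mathcal E_3$ with $g$ in place of $f$.

**Lemma 1.** *For $\lambda$-almost every $a$ and every Lipschitz $g$,*
$$\mathrm{Dev}_g(a)\le2\,\mathbb E_{P_a}|g-\widehat f|+12\,\omega_g\Gamma_a(\widehat{\mathbf s})+2\mathcal E_3(g).$$

The lemmas of this appendix are proved in Appendix C.

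### B.1 Bounds for the GP Error

**Lemma 2.** *Let $k$ be the SE kernel. Under (D1), with probability at least $1-2\delta$,*
$$\|\widehat f-f\|_{L^2(P_{\mathbf x})}\le c\big(C+\rho+\sqrt{\log(1/\delta)}\big)\sqrt{(1+\sigma^2)p^d\log(1/\delta)/n}.$$
*Under (D2), $\|\widehat f-f\|_\infty\le\mathcal E_1$ with probability at least $1-3\delta$.*

**Lemma 3.** *For any adaptive design, the following hold with probability at least $1-\delta$. For all $j\le n+B$, $\|\mu_j-f\|_{\mathcal H_k}\le\sqrt\Psi$. Moreover,*
$$\sum_{j=n}^{n+B-1}|\widehat f_j(\mathbf x_{j+1})-f(\mathbf x_{j+1})|\le(1+\rho)\sqrt{\Psi(3\sigma^2B+\Psi)} .$$

### B.2 Bounds for the Diffusion Error

**Lemma 4.** *Given $\mathcal D_n$, with probability at least $1-\delta$, every $\widehat{\mathbf s}\in\mathcal S$ satisfies*
$$\Gamma(\widehat{\mathbf s})\le32\chi\Big(\varepsilon_{\rm tr}+\frac{\log(N/\delta)+R\log(1+4/(\beta_{\min}t_0))}m\Big).$$
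*For finite $\mathcal S$ and $N=|\mathcal S|$, the term containing $t_0$ can be deleted. The bound on $\varepsilon_{\rm tr}$ in Remark 3 also holds.*

**Lemma 5.** *If the trained denoiser is $\Lambda$-Lipschitz in the label and $|a-a'|\le u\le u_*$, then*
$$\mathrm{Dev}_g(a)\le2\,\mathrm{Dev}_g(a')+2u+\omega_g/m .$$

### B.3 Proof of Theorem 1

Work on the events of Lemmas 2 and 4. Under (D1), $\|f-\widehat f\|_{L^2(Q)}\le\sqrt\kappa\|f-\widehat f\|_{L^2(P_{\mathbf x})}$.

For (a), apply Markov's inequality twice. Outside a set of labels of measure at most $\eta$,
$$\Gamma_a(\widehat{\mathbf s})\le2\Gamma(\widehat{\mathbf s})/\eta,\qquad \mathbb E_{P_a}|f-\widehat f|\le\min\big\{\sqrt{2/\eta}\,\|f-\widehat f\|_{L^2(Q)},\ \|f-\widehat f\|_\infty\big\}.$$
Lemma 1 with $g=f$ gives the claim.

For (b), combine Lemma 5 with Lemma 1 at $a'$, and average over $a'\sim\lambda$ conditioned on $[a-u,a+u]$. This conditional law has density at most $1/\eta$ with respect to $\lambda$. The Cauchy–Schwarz inequality gives
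$$\mathrm{Dev}_g(a)\le4\min\Big\{\frac{\|g-\widehat f\|_{L^2(Q)}}{\sqrt\eta},\|g-\widehat f\|_\infty\Big\}+\frac{24\,\omega_g\Gamma(\widehat{\mathbf s})}\eta+4\mathcal E_3(g)+2u+\frac{\omega_g}m.\tag{3}$$
Take $g=f$ and note that $\omega_f/m\le\mathcal E_2$. ∎

### B.4 Proof of Theorem 2

Apply Lemma 4 in each round, conditionally on the past and at level $\delta/B$. For $g=\widehat f_j$ the first term of (3) vanishes. Hence, with probability at least $1-\delta$, we have $\mathrm{Dev}_{\widehat f_j}(a_j)\le c\,\mathcal G_j$ for all $j$. We intersect this event with that of Lemma 3.

(a) By the triangle inequality, $\mathrm{Dev}_f(a_j)\le\mathrm{Dev}_{\widehat f_j}(a_j)+\mathbb E_{\widehat P_{a_j}}|f-\widehat f_j|$. Put
$$Z_j=\min\Big\{1,\frac{|f-\widehat f_j|(\mathbf x_{j+1})}{\sqrt\Psi+\rho}\Big\},$$
and let $\mathbb E_j$ condition on everything before $\mathbf x_{j+1}$ is drawn. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_j(\frac12\mathbb E_jZ_j-Z_j)$ is a supermartingale. So $\sum\mathbb E_jZ_j\le2\sum Z_j+2\log(1/\delta)$ with probability at least $1-\delta$.

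On the event of Lemma 3, $\|f-\widehat f_j\|_\infty\le\sqrt\Psi+\rho$, so the truncation is inactive. Therefore
$$\sum_j\mathbb E_{\widehat P_{a_j}}|f-\widehat f_j|\le2(1+\rho)\sqrt{\Psi(3\sigma^2B+\Psi)}+2(\sqrt\Psi+\rho)\log(1/\delta)\le cB\,\mathcal E_1^{\rm seq}.$$

(b) The values of $|a_j-\widehat f_j|$ at the candidates are conditionally i.i.d. in $[0,\omega_{\widehat f_j}]$. Let $A_j$ be their average. Since $e^z\le1+2z$ on $[0,1]$, with probability at least $1-\delta/B$,
$$A_j\le2\,\mathrm{Dev}_{\widehat f_j}(a_j)+\omega_{\widehat f_j}\log(B/\delta)/S .$$
At least $qS$ candidates lie within $\mathrm{rad}_j$ of $\mathbf x_{j+1}$, so one of them has value at most $A_j/q$. Thus $|a_j-\widehat f_j(\mathbf x_{j+1})|\le L_{\widehat f_j}\mathrm{rad}_j+A_j/q$. Sum over $j$ and add the bound of Lemma 3. ∎

### B.5 Proof of Theorem 3

**Part (a).** We first compute the limiting loss of an exact denoiser, by a pointwise form of Duncan's identity [25]. Let $\nu$ be a finitely supported law on $\mathcal X$ with exact denoiser $\vartheta^\nu$. Fix $\mathbf x_0$ and set
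$$F_\tau=\sum_{\mathbf z}\nu(\mathbf z)\exp\big((\mathbf z-\mathbf x_0)\cdot W_\tau-\tau\|\mathbf z-\mathbf x_0\|^2/2\big).$$
Itô's formula gives
$$d\log F=(\vartheta^\nu_\tau-\mathbf x_0)\cdot dW-\tfrac12\|\vartheta_\tau^\nu-\mathbf x_0\|^2d\tau .$$
Here $w=1$, so by (F1) the loss at $\mathbf x_0$ is $2\mathbb E\log F_{\tau_T}-2\mathbb E\log F_{\tau_0}$.

Jensen's inequality gives $-2R^2\tau\le\mathbb E\log F_\tau\le0$. Also $F_\tau\ge\nu(\mathbf x_0)$, and $F_\tau\to\nu(\mathbf x_0)$ almost surely as $\tau\to\infty$. The variables $(\log F_\tau)_+$ are uniformly integrable because $\mathbb EF_\tau=1$. Hence, as $t_0\to0$ and $T\to\infty$,
$$\text{the loss of }\vartheta^\nu\text{ at }\mathbf x_0\text{ tends to }-2\log\nu(\mathbf x_0)\in[0,\infty].\tag{4}$$

*Construction.* Let $\mathbf z_-$ minimize $\widehat f$, and let $a^\circ$ be the midpoint of the range of $\widehat f$. The level set $\{\widehat f=a^\circ\}$ disconnects the interior of $\mathcal X$, so it is infinite when $d\ge2$. Choose distinct points $\mathbf z_0,\dots,\mathbf z_b$ in it.

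Let $\nu_\emptyset$ give mass $1/(8r)$ to each of $\mathbf z_1,\dots,\mathbf z_b$ and the rest to $\mathbf z_0$. For $A\subset\{1,\dots,b\}$, obtain $\nu_A$ by removing each $\mathbf z_i$ with $i\in A$ and splitting its mass equally between $\mathbf z_0$ and $\mathbf z_-$.

The predictor $\mathbf s_A$ has denoiser $\mathbf z_-$ at labels $y\le\min\widehat f$, denoiser $\vartheta^{\nu_A}$ at labels $y\ge a^\circ$, and the linear interpolation in between. These denoisers take values in $\mathcal X$ and are $4R/\omega_{\widehat f}$-Lipschitz in the label. Set
$$\mathcal S=\{\mathbf s_A\}_A,\qquad Q=(1-r/m)\,\delta_{\mathbf z_-}+(r/m)\,\nu_\emptyset .$$
Then $\mathbf s_\emptyset$ is the true conditional score.

*The sample.* Let $A^\circ$ be the set of $i\ge1$ for which $\mathbf z_i$ is not sampled. Each of these points is sampled with probability at most $1/8$, so $\mathbb P(|A^\circ|\le b/2)\le1/4$. The point $\mathbf z_0$ is missed with probability at most $e^{-7/8}$. More than $20r$ samples have label $a^\circ$ with probability at most $1/20$. These three probabilities sum to less than $3/4$. Assume that none of the three events occurs, so that $\widehat y^\star=a^\circ$.

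*The minimizer.* Samples at $\mathbf z_-$ have zero loss under every $\mathbf s_A$. By (4), the limiting total loss is infinite unless $A\subset A^\circ$. Among subsets of $A^\circ$ it strictly decreases with $|A|$, because $\mathbf z_0$ was sampled. There are finitely many samples of size at most $20r$ from $\{\mathbf z_0,\dots,\mathbf z_b\}$. So $\mathbf s_{A^\circ}$ is the unique minimizer once $t_0$ and $T$ pass thresholds that do not depend on $m$.

At label $a^\circ$ this predictor is exact for $\nu_{A^\circ}$. By (5) below with zero drift error, the output law converges weakly to $\nu_{A^\circ}$. Consequently
$$a^\circ-\mathbb E_{\widehat P_{a^\circ}}\widehat f\ \longrightarrow\ \frac{|A^\circ|}{16r}\cdot\frac{\omega_{\widehat f}}2\ \ge\ \frac{b\,\omega_{\widehat f}}{64r}.$$
After adjusting the thresholds, the left side is at least $b\omega_{\widehat f}/(100r)$. Replacing $\widehat f$ by $f$ costs at most $\|f-\widehat f\|_\infty$.

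**Part (b).** Write $v_j=\sigma_j^2/\sigma^2$ and $\theta=\gamma_B/(2B)$. A query at $\mathbf x$ adds $\frac12\log(1+v_j(\mathbf x))$ to the information gain, and $v_j$ decreases with $j$. We construct a deterministic design $\mathbf z_1,\dots,\mathbf z_B$.

The first $j_0=\lfloor B/2\rfloor$ points all equal some $\mathbf z_1$. They yield information gain less than $\gamma_B/2$, and afterwards $v_j(\mathbf z_1)\le1/j_0\le3/B<\theta$.

For $j\ge j_0$ we choose $\mathbf z_{j+1}$ with $v_j(\mathbf z_{j+1})=\theta$. By the intermediate value theorem, such a point exists unless $v_j<\theta$ on all of $\mathcal X$. In that case, appending an optimal $B$-point design would give total information gain less than $\gamma_B/2+B\theta/2+B\theta/2=\gamma_B$. This is impossible, since adding points never lowers the information gain. Thus
$$\frac1B\sum_j\sigma_j(\mathbf z_{j+1})\ge\frac{\sigma\sqrt\theta}2=\frac{\sigma}{2\sqrt2}\sqrt{\frac{\gamma_B}B}.$$

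In round $j$, take $Q=\delta_{\mathbf z_{j+1}}$ and its exact score, so that $a_j=\widehat f_j(\mathbf z_{j+1})$. The evaluated points are independent of the observation noise and $f=0$, so $\mathbb Ea_j=\rho\,\mathbb E\sigma_j(\mathbf z_{j+1})$. As $t_0\to0$, the evaluated points converge in probability to the design above. Bounded convergence and $2\sqrt2<3$ finish the proof. ∎

## Appendix C. Proofs of the Lemmas in Appendix B

### C.1 Proof of Lemma 1

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and condition on $\widehat y=a$. First run the learned sampler from the true initial law. By (F2), (F3) and Girsanov's theorem, its path law has density $e^{M-J/2}$ with respect to that of $Y$, where $M=\int\Delta\cdot d\bar W$.

Let $M'$ be this integral stopped when its quadratic variation reaches 1. Then $\mathbb EM'=0$, $\mathbb EM'^2=\Gamma_a$, and $M'=M$ on $\{J<1\}$. Using $e^z\ge1+z$ on that event,
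$$\mathbb Ee^{M/2-J/4}\ge1-\mathbb P(J\ge1)-\tfrac14\mathbb E[J;J<1]-\tfrac12\mathbb E[M';J\ge1]\ge1-\tfrac32\Gamma_a .$$
The last step uses the Cauchy–Schwarz inequality and $\mathbb P(J\ge1)\le\Gamma_a$. So the two path laws satisfy $H^2\le3\Gamma_a$.

Next consider the initialization. By convexity and $\alpha(T)^2\le1/2$, the KL divergence of the true law at time $T$ from $\mathcal N(0,\mathbf I)$ is at most
$$\tfrac12\big[\alpha(T)^2R^2-d\,\alpha(T)^2-d\log(1-\alpha(T)^2)\big]\le\tfrac12(R^2+d)\alpha(T)^2 .$$
Let $\widetilde P_a$ be the law of the projection of $\mathbf x_{t_0}$ onto $\mathcal X$ when $\mathbf x_0\sim P_a$. Data processing, the inequality $H^2\le\mathrm{KL}$, and the triangle inequality for $H$ give
$$H^2(\widetilde P_a,\widehat P_a)\le6\Gamma_a+(R^2+d)\alpha(T)^2.\tag{5}$$

The function $G=|g-a|-\min_{\mathcal X}|g-a|$ takes values in $[0,\omega_g]$. Integrate it against the inequality $d\widehat P_a\le2\,d\widetilde P_a+2\big(\sqrt{d\widehat P_a}-\sqrt{d\widetilde P_a}\big)^2$ and add back the minimum. This gives
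$$\mathrm{Dev}_g(a)\le2\,\mathbb E_{\widetilde P_a}|g-a|+2\omega_gH^2(\widetilde P_a,\widehat P_a).$$
Finally, $\widehat f=a$ holds $P_a$-almost surely. Projection is nonexpansive and $1-\alpha\le h$, so
$$\mathbb E_{\widetilde P_a}|g-a|\le\mathbb E_{P_a}|g-\widehat f|+L_g\big(\sqrt{d\,h(t_0)}+R\,h(t_0)\big).$$
Combine the last two displays with (5). ∎

### C.2 Proof of Lemma 2

Put $V_n=I+\sigma^{-2}\sum_{i\le n}\Phi(\mathbf x_i)\otimes\Phi(\mathbf x_i)$. Then
$$\sigma_n^2(\mathbf x)=\langle\Phi(\mathbf x),V_n^{-1}\Phi(\mathbf x)\rangle,\qquad\mu_n-f=-V_n^{-1}f+\zeta .$$
Given the inputs, $\zeta$ is a centered Gaussian element of $\mathcal H_k$ with covariance $V_n^{-1}-V_n^{-2}$. Hence
$$|\widehat f-f|\le(C+\rho)\sigma_n+|\zeta|,\qquad\operatorname{Var}\zeta(\mathbf x)\le\sigma_n^2(\mathbf x).\tag{6}$$

Let $\psi(\mathbf x)=e^{-\|\mathbf x\|^2/2l^2}$. The SE kernel has the features $\psi(\mathbf x)\mathbf x^{\mathbf i}/(l^{|\mathbf i|}\sqrt{\mathbf i!})$, indexed by multi-indices $\mathbf i$. At most $p^d$ of them have $|\mathbf i|<p$. With $z=\|\mathbf x\|^2/l^2$, the squares of the others sum to
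$$e^{-z}\sum_{i\ge p}z^i/i!\le z^p/p!\le\sigma^2/(n+1)^2.\tag{7}$$

*Design (D1).* We use a leave-one-out argument, as in [19]. Let $n'\le n$, and let $\mathbf K$ be the Gram matrix of $n'+1$ i.i.d. inputs. By (7), $\mathbf K$ is the sum of two positive semidefinite matrices, one of rank at most $p^d$ and one of trace at most $\sigma^2$. So $\mathbf K(\mathbf K+\sigma^2\mathbf I)^{-1}$ has trace at most $p^d+1$. Its last diagonal entry is $\sigma_{n'}^2/(\sigma^2+\sigma_{n'}^2)$, evaluated at the last input. By exchangeability and $\sigma_{n'}\le1$,
$$\mathbb E\|\sigma_{n'}\|^2_{L^2(P_{\mathbf x})}\le(1+\sigma^2)(p^d+1)/(n'+1).$$

Form $b=\lceil\log(1/\delta)\rceil$ disjoint blocks of $n'=\lfloor n/b\rfloor$ inputs. Each block exceeds $e$ times this bound with probability at most $1/e$, independently of the others. The variance $\sigma_n^2$ is at most the variance computed from any one block. So, with probability at least $1-\delta$,
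$$\|\sigma_n\|^2_{L^2(P_{\mathbf x})}\le e\,b\,(1+\sigma^2)(p^d+1)/n .$$
Gaussian concentration gives $\|\zeta\|_{L^2}\le(1+\sqrt{2\log(1/\delta)})\|\sigma_n\|_{L^2}$ with probability at least $1-\delta$. Now apply (6).

*Design (D2).* We follow the stability argument of [20]. Polynomials $\pi$ of degree less than $p$ in each variable have a Legendre basis, orthonormal for the uniform law, whose squares sum to at most $p^{2d}$ at every point. Therefore $\|\pi\|_\infty\le p^d\|\pi\|_{L^2}$. By the matrix Chernoff bound [21],
$$\sum_i\pi(\mathbf x_i)^2\ge\tfrac n2\|\pi\|_{L^2}^2\quad\text{for all such }\pi,$$
except with probability $p^d\exp(-n/(8p^{2d}))\le\delta$.

By (7), every $g\in\mathcal H_k$ is uniformly within $\sigma\|g\|_{\mathcal H_k}/n$ of some $\psi\pi$. If $\langle g,V_ng\rangle\le1$, then $\|g\|_{\mathcal H_k}\le1$ and $\sum_ig(\mathbf x_i)^2\le\sigma^2$, so $\sum_i(\psi\pi)(\mathbf x_i)^2\le4\sigma^2$. Since $e^{-d/2l^2}\le\psi\le1$, it follows that $\|g\|_\infty\le c_{d,l}\sigma p^d/\sqrt n$. The supremum of $g(\mathbf x)$ over such $g$ is $\sigma_n(\mathbf x)$, so
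$$\|\sigma_n\|_\infty\le c_{d,l}\,\sigma p^d/\sqrt n .$$

It remains to bound $\zeta$. Its covariance has rank at most $n$ and norm at most $1/4$, and $n\ge8\log(1/\delta)$. So $\|\zeta\|_{\mathcal H_k}\le\sqrt n$ with probability at least $1-\delta$, and then $\zeta$ is uniformly within $\sigma/\sqrt n$ of some $\psi\pi$.

Markov's polynomial inequality gives $\|\partial_i\pi\|_\infty\le p^2\|\pi\|_\infty$. Hence $\|\pi\|_\infty$ is at most twice the maximum of $|\pi|$ on a fixed grid of $(2dp^2)^d$ points. By (6) and a union bound, $|\zeta|\le\|\sigma_n\|_\infty\sqrt{2\log(2(2dp^2)^d/\delta)}$ on this grid with probability at least $1-\delta$. Therefore $\|\zeta\|_\infty\le c_{d,l}\sigma p^d\sqrt{\log(p/\delta)/n}$, and (6) finishes the proof. ∎

### C.3 Proof of Lemma 3

We use the potential function of online ridge regression [22], converted to a high-probability bound in the spirit of [23]. With $V_j$ as in Section C.2, define
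$$U_j=\langle\mu_j-f,V_j(\mu_j-f)\rangle,\quad z_j=\frac{(\mu_j-f)(\mathbf x_{j+1})}\sigma,\quad v_j=\frac{\sigma_j^2(\mathbf x_{j+1})}{\sigma^2},\quad\xi_j=\frac{\epsilon_{j+1}}\sigma .$$
Then $U_0\le C^2$. The posterior update is $\mu_{j+1}=\mu_j+\frac{\xi_j-z_j}{\sigma(1+v_j)}V_j^{-1}\Phi(\mathbf x_{j+1})$. Expanding the quadratic form gives
$$U_{j+1}-U_j=\xi_j^2-\frac{(\xi_j-z_j)^2}{1+v_j}.$$
Given the past and $\mathbf x_{j+1}$, the variable $\xi_j$ is standard normal. A Gaussian integral gives
$$\mathbb E\,e^{(U_{j+1}-U_j)/4}=\sqrt{\frac{2(1+v_j)}{2+v_j}}\;e^{-\frac{z_j^2}{4(2+v_j)}}\le(1+v_j)^{1/4}e^{-\frac{z_j^2}{4(2+v_j)}},$$
where we used $2\sqrt{1+v}\le2+v$. We also have $\sum_{j<n+B}\log(1+v_j)\le2\gamma_{n+B}$ [15, Lemma 5.3]. By Ville's inequality for nonnegative supermartingales, with probability at least $1-\delta$,
$$U_i+\sum_{j<i}\frac{z_j^2}{2+v_j}\le\Psi\qquad\text{for all }i\le n+B .$$
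The first claim follows because $V_j\succeq I$.

Now sum over the last $B$ rounds. We have $\sum v_j/(1+v_j)\le\Psi$. Since $v_j\le\sigma^{-2}$, we also have $v_j\le1+\sigma^{-2}v_j/(1+v_j)$, and so $\sigma^2\sum(2+v_j)\le3\sigma^2B+\Psi$. By the Cauchy–Schwarz inequality with weights $2+v_j$, both $\sigma\sum|z_j|$ and $\sigma\sum\sqrt{v_j}$ are at most $\sqrt{\Psi(3\sigma^2B+\Psi)}$. Finally, $|\widehat f_j-f|(\mathbf x_{j+1})\le\sigma|z_j|+\rho\sigma\sqrt{v_j}$. ∎

### C.4 Proof of Lemma 4

The argument builds on the relation between score matching and likelihood [24] and on the exponential moment method of [12].

*A single predictor.* Fix $\mathbf s\in\mathcal S$ and define
$$X=\int w\|\Delta\|^2d\tau-2\int w\,\Delta\cdot d\bar W .$$
Substituting $d\bar W=dW+(\mathbf x_0-\vartheta^*)d\tau$ gives
$$X=\int w\big(\|\vartheta-\mathbf x_0\|^2-\|\vartheta^*-\mathbf x_0\|^2\big)d\tau-2\int w\,\Delta\cdot dW .$$
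The last integral has mean zero given $\mathbf x_0$. By (F1),
$$\mathbb E[X\mid\mathbf x_0]=\ell(\mathbf x_0;\mathbf s)-\ell(\mathbf x_0;\mathbf s^*).$$

The variable $Z=\exp\big(\frac12\int w\Delta\cdot d\bar W-\frac18\int w^2\|\Delta\|^2d\tau\big)$ has mean 1, because $\Delta$ is bounded. Since $1/\chi\le w\le1$,
$$e^{-X/8}=Z^{1/2}\exp\Big(\int\Big(\frac{w^2}{16}-\frac w8\Big)\|\Delta\|^2d\tau\Big)\le Z^{1/2}e^{-J/(16\chi)}\le\tfrac12Z+\tfrac12e^{-J/(8\chi)} .$$
Moreover, $e^{-J/(8\chi)}\le1-\min(J,1)/(16\chi)$. The conditional Jensen inequality now yields
$$\mathbb E\exp\Big(-\tfrac18\big[\ell(\mathbf x_0;\mathbf s)-\ell(\mathbf x_0;\mathbf s^*)\big]\Big)\le\mathbb Ee^{-X/8}\le\exp\Big(-\frac{\Gamma(\mathbf s)}{32\chi}\Big).\tag{8}$$

*A net.* Multiply (8) over the $m$ independent pseudo-inputs, and apply Markov's inequality and a union bound. With probability at least $1-\delta$, each of the $N$ net elements $\mathbf s'$ satisfies
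$$\Gamma(\mathbf s')\le4\chi\big(\widehat{\mathcal L}(\mathbf s')-\widehat{\mathcal L}(\mathbf s^*)\big)+32\chi\log(N/\delta)/m.\tag{9}$$
This proves the claim for finite classes.

*The whole class.* Let $\mathbf s'$ be a net element within $1/m$ of $\widehat{\mathbf s}$. The substitution $z=\int_0^t\beta$ and the bound $\coth z\le1+1/z$ give, for every $\mathbf x_0$,
$$\mathbb E\Big[\int\|\widehat\vartheta-\vartheta'\|d\tau\,\Big|\,\mathbf x_0\Big]\le\frac1m\int_{t_0}^T\frac{\beta\alpha}hdt\le\frac1m\int_{\beta_{\min}t_0}^\infty\frac{dz}{2\sinh(z/2)}\le\frac1m\log\Big(1+\frac4{\beta_{\min}t_0}\Big)=:\iota .$$
For $\|\mathbf v\|\le R$, the map $\vartheta\mapsto\|\vartheta-\mathbf v\|^2$ is $4R$-Lipschitz on the ball of radius $R$. So replacing $\mathbf s'$ by $\widehat{\mathbf s}$ changes each of $\Gamma$ and $\widehat{\mathcal L}$ by at most $4R\iota$. Hence (9) holds for $\widehat{\mathbf s}$ with the extra term $20\chi R\iota$, which proves the bound.

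*The training gap.* Let $\mathbf s^\circ\in\mathcal S$ have population excess loss $\varepsilon_{\rm app}$, and put $G=\frac m8(\widehat{\mathcal L}(\mathbf s^\circ)-\widehat{\mathcal L}(\mathbf s^*))$. By (8), $\mathbb Ee^{-G}\le1$. So the nonnegative variable $G+e^{-G}-1$ has mean at most $m\varepsilon_{\rm app}/8$. Markov's inequality gives $G\le1+m\varepsilon_{\rm app}/(8\delta)$ with probability at least $1-\delta$. Since $\widehat{\mathcal L}(\widehat{\mathbf s})\le\widehat{\mathcal L}(\mathbf s^\circ)+\varepsilon_{\rm opt}$, the bound in Remark 3 follows. ∎

### C.5 Proof of Lemma 5

By (F3), the samplers at labels $a$ and $a'$ have the same initial law, and their drifts differ by at most $\Lambda u$. Under the sampler at $a$, the log-likelihood ratio of the two path laws is $M+\frac12\langle M\rangle$. Here $M$ is the terminal value of a continuous martingale with
$$\langle M\rangle\le\Lambda^2u^2\tau_0\le\frac1{9\log m}.$$
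The exponential martingale inequality gives $\mathbb P(M>\sqrt2/3)\le1/m$. Outside this event the likelihood ratio is at most $e^{\sqrt2/3+1/18}<2$. For $G=|g-a|-\min_{\mathcal X}|g-a|\in[0,\omega_g]$, it follows that
$$\mathbb E_{\widehat P_a}G\le2\,\mathbb E_{\widehat P_{a'}}G+\omega_g/m .$$
Add back the minimum and use $|g-a|\le|g-a'|+u$. ∎
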